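# Four stages suffice for hybrid splitting without correction under block diagonal dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid splitting method divides the blocks of a linearly constrained separable convex program into stages. It minimizes the augmented Lagrangian in parallel within each stage and visits the stages in sequence. Convergence is usually secured by a correction step or by proximal terms. We show that neither is needed, and that four suitably chosen stages suffice for any number of blocks, under the following assumptions: a KKT point exists, the constraint blocks have full column rank, and the matrix of cosines of the smallest angles between their ranges has spectral radius at most one. The last two assumptions hold for consensus constraints on every connected graph with arbitrary edge penalties. The iterates converge, and their averages satisfy an $O(1/T)$ bound with an absolute constant. Neither the number four nor the bound one can be improved. For consensus constraints on a connected graph, we also determine which schedules can be made convergent by a choice of edge penalties. These are all schedules with at least two nonempty stages, together with the fully parallel schedule exactly when the vector chromatic number of the graph exceeds four.

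**Keywords:** hybrid splitting method; alternating direction method of multipliers; parallel splitting; consensus optimization; Tikhonov regularization

## 1 Introduction

We study the separable convex program

$$\min\ f(x)=\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^m A_ix_i=b. \tag{1.1}$$

Throughout, each $f_i$ is closed, proper and convex on $R^{n_i}$, and each $A_i$ has full column rank. We assume that there is a KKT point, that is, a pair with $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$.

Such problems often come from giving each term of a sum its own copy of the variable. For a connected graph $G$ on $m\ge2$ vertices, this leads to the *consensus constraints*

$$x_i-x_j=0\quad\text{for every edge } ij \text{ of } G, \tag{1.2}$$

each with its own penalty $\beta_{ij}>0$. Zeng, Peng and Yang [1] used a path with three vertices to write the smoothing Tikhonov regularization problem as

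$$\min\ \tfrac12\|Bx-\hat b\|^2+\tfrac{\delta}{2}\|\Delta y\|^2+\eta\|z\|_1\quad\text{s.t.}\quad x-y=0,\quad y-z=0. \tag{1.3}$$

Here $\Delta$ is a second difference matrix, and the two constraints have penalties $\beta$ and $\rho$. Their hybrid method solves for $x$ and $y$ in parallel, then for $z$, and finally corrects the result.

With a fixed positive definite penalty matrix $P$, the augmented Lagrangian of (1.1) is

$$\mathcal L(x,\lambda)=f(x)-\lambda^T(Ax-b)+\tfrac12\|Ax-b\|_P^2. \tag{1.4}$$

Minimizing it block by block can fail, whether the blocks are treated sequentially [2, 3] or in parallel [4]. Convergent variants add a correction step [1, 4, 5], add proximal terms [6–9], or introduce further variables [10]. Without such changes, the parallel method converges when the blocks are nearly orthogonal [6] or satisfy a related spectral condition [7]. For the constraints (1.2), convergence results are available for sequential methods [11–13]. In these methods adjacent blocks never move together, so an iteration needs at least as many stages as the chromatic number of $G$.

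This leaves open the question behind hybrid splitting: how much sequential work does the unmodified method need? To our knowledge, no earlier result bounds the number of stages independently of the graph.

Put $L=A^TPA$, with blocks $L_{ij}$, and define

$$\Gamma_{ij}=\big\|L_{ii}^{-1/2}L_{ij}L_{jj}^{-1/2}\big\|\ \ (i\ne j),\qquad \Gamma_{ii}=0,\qquad \gamma=\lambda_{\max}(\Gamma). \tag{1.5}$$

Thus $\Gamma_{ij}$ is the cosine of the smallest angle between the ranges of $A_i$ and $A_j$ in the $P$-inner product. The condition $\gamma\le1$ is a scaled form of block diagonal dominance [14]. It always holds for (1.2). We prove the following.

1. If $\gamma\le1$, the blocks can be divided into four stages so that the method converges with no correction, no proximal terms and the unit multiplier step. The division is a locally maximal weighted cut and does not depend on $f$ (Theorem 3.2).
2. Three stages do not suffice, even for (1.2) with equal penalties. Moreover, for every $\gamma_0>1$ there is a matrix with $\gamma<\gamma_0$ for which no division into stages converges for all convex objectives (Examples 4.1 and 4.2).
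3. For (1.2) with freely chosen edge penalties, any division with at least two nonempty stages can be made convergent. The fully parallel method can be made convergent exactly when $G$ has vector chromatic number greater than four (Theorem 4.1).

As an illustration, the predictor of [1] converges by itself on all instances of (1.3) exactly when $\rho>8\beta$ (Example 4.3).

The analysis combines monotonicity relative to a solution with monotonicity between consecutive iterates. In control theory such a combination is a Zames–Falb multiplier [15], and multipliers of this kind were applied to optimization methods in [16]. The idea added here is to give different stages different multipliers. Each sequential coupling then produces a surplus, and a partition of the type used by Lovász [17] lets this surplus pay for the parallel couplings.

Section 2 states the method and Section 3 proves its convergence. Section 4 contains the sharpness examples and the classification for graphs. Section 5 concludes.

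## 2 The hybrid splitting method

A *schedule* is a map $\nu:\{1,\dots,m\}\to\{1,\dots,Q\}$. Its fibres, which may be empty, are the *stages*.

**Algorithm 2.1** (Hybrid splitting without correction) Given $(x^{k-1},\lambda^{k-1})$, compute $(x^k,\lambda^k)$ as follows.

S1. For $p=1,\dots,Q$ in turn, and in parallel for all $i$ with $\nu(i)=p$, let $x_i^k$ minimize $\mathcal L(x,\lambda^{k-1})$ over $x_i$. The other blocks are fixed at $x_j^k$ if $\nu(j)<p$, and at $x_j^{k-1}$ otherwise.

S2. Set $\lambda^k=\lambda^{k-1}-P(Ax^k-b)$.

Every subproblem is strongly convex. Given $A$ and $P$, we call a schedule *convergent* if the iterates converge to a KKT point for every $f$ and $b$ satisfying our assumptions and every starting point.

**Remark 2.1** If $P$ is diagonal, a multiplier may be updated as soon as all blocks in its constraint have moved, since the remaining subproblems do not involve it. Hence the predictor of [1], with fixed penalties, is Algorithm 2.1 with stages $\{x,y\}$ and $\{z\}$.

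**Remark 2.2** By the Perron–Frobenius theorem, applied to each irreducible component of $\Gamma$, we have $\gamma\le1$ if and only if $\Gamma\phi\le\phi$ for some positive vector $\phi$. For such a vector put

$$w_{ij}=\Gamma_{ij}\phi_i\phi_j,\qquad\text{so that}\qquad w_{ij}=w_{ji},\qquad \sum_jw_{ij}\le\phi_i^2. \tag{2.1}$$

For (1.2), the choice $\phi_i=(\sum_j\beta_{ij})^{1/2}$ gives $\Gamma\phi=\phi$ and $w_{ij}=\beta_{ij}$.

**Definition 2.1** Let $\gamma\le1$ and fix $\phi$ as above. A schedule with $Q=4$ is *balanced* if

$$\sum_{j:\,\nu(j)=\nu(i)}w_{ij}\ \le\sum_{j:\,\nu(j)=q}w_{ij}\qquad\text{for all } i \text{ and } q=1,2,3,4. \tag{2.2}$$

**Remark 2.3** Balanced schedules exist. If (2.2) fails, moving block $i$ to stage $q$ strictly decreases the total weight inside the stages, so repeated moves terminate. For (1.2) with equal penalties, the number of moves is at most the number of edges. Reordering the four stages preserves (2.2).

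We now fix the notation for the analysis. Let $L_D=\operatorname{diag}(L_{ii})$ and $\nabla u^k=u^k-u^{k-1}$. Define the block matrix $U$ by $U_{ij}=-L_{ij}$ if $j\ne i$ and $\nu(j)\ge\nu(i)$, and $U_{ij}=0$ otherwise. The optimality conditions of S1, together with S2, are equivalent to

$$g^k:=A^T\lambda^k-U\nabla x^k\in\partial f(x^k),\qquad \nabla\lambda^k=-P(Ax^k-b),\qquad k\ge1. \tag{2.3}$$

For a real frequency $\omega$, put $s=1-\exp(-\mathrm i\omega)$ and $\sigma=|s|^2=s+\bar s\in[0,4]$. Given numbers $c_i\ge0$, set

$$C=\operatorname{diag}(c_iI),\qquad d_i=1+c_i\sigma,\qquad Z=sU+\bar sCL+\sigma sCU,\qquad H(\omega)=L+Z+Z^*.$$

Our convergence criterion is that, for some such $C$ and some $\varepsilon>0$,

$$H(\omega)\succeq\varepsilon\sigma L_D\qquad\text{for all }\omega. \tag{2.4}$$

The algorithm, the matrix $\Gamma$ and condition (2.4) are unaffected if we replace $(A,b,\lambda)$ by $(P^{1/2}A,P^{1/2}b,P^{-1/2}\lambda)$ and then $x_i$ by $L_{ii}^{1/2}x_i$. In these *normalized coordinates*,

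$$P=I,\qquad L_D=I,\qquad \|L_{ij}\|=\Gamma_{ij}\ \ (i\neq j),\qquad \|L-I\|\le\gamma,\qquad \|U\|\le\gamma.$$

## 3 The convergence

We first show that (2.4) implies convergence, and then verify it for balanced schedules. Fix a KKT point and put

$$e^k=x^k-x^*,\qquad \ell^k=\lambda^k-\lambda^*,\qquad \zeta^k=g^k-A^T\lambda^*,\qquad R^2=\|e^0\|_{L_D}^2+\|\ell^0\|_{P^{-1}}^2.$$

The letter $K$ denotes constants that depend only on $\varepsilon$ and on upper bounds for $\max_i c_i$, $\gamma$ and $Q$.

**Lemma 3.1** *If (2.4) holds, then in normalized coordinates, for every $T\ge1$,*

$$\|e^T\|^2+\|\ell^T\|^2+\sum_{k=1}^T\big(\|\nabla e^k\|^2+\langle e^k,\zeta^k\rangle\big)\le KR^2. \tag{3.1}$$

*Proof* By (2.3), $\nabla\ell^k=-Ae^k$ and $\zeta^k=A^T\ell^k-U\nabla e^k$. Monotonicity of each $\partial f_i$ gives

$$\langle e_i^k,\zeta_i^k\rangle\ge0\quad(k\ge1),\qquad \langle\nabla e_i^k,\nabla\zeta_i^k\rangle\ge0\quad(k\ge2). \tag{3.2}$$

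Each subproblem evaluates the nonexpansive map $(I+\partial f_i)^{-1}$. Hence the part of $e^1$ in a given stage has norm at most $\|A\|\|\ell^0\|+\gamma\|\hat e\|$, where $\hat e$ agrees with $e^1$ on the earlier stages and with $e^0$ elsewhere. Induction over the stages gives $\|e^1\|\le KR$.

We continue the first $T$ iterates by an artificial decaying tail. Let $r_i\in[0,1)$ solve $r_i=c_i(1-r_i)^2$; then $1-r_i\ge1/(1+c_i)$. Define

$$u^k=0\ \ (k<0),\qquad u^k=e^k\ \ (0\le k\le T),\qquad u_i^k=r_i^{\,k-T}e_i^T\ \ (k>T).$$

The choice of $r_i$ gives

$$u^k+C(\nabla u^k-\nabla u^{k+1})=0\qquad(k>T). \tag{3.3}$$

For all integers $k$, define $\tilde\ell^k$ and $\tilde\zeta^k$ by

$$\tilde\ell^0=\ell^0,\qquad \nabla\tilde\ell^k=-Au^k,\qquad \tilde\zeta^k=A^T\tilde\ell^k-U\nabla u^k.$$

These sequences are bounded and agree with $\ell^k$ and $\zeta^k$ for $1\le k\le T$. Moreover, $\tilde\ell^k$ has a limit $\tilde\ell^\infty$ as $k\to\infty$. Consider the absolutely summable sequence

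$$t_k=\langle u^k,\tilde\zeta^k\rangle+\langle\nabla u^k,C\nabla\tilde\zeta^k\rangle .$$

It vanishes for $k<0$. The terms $t_0$ and $t_1-\langle e^1,\zeta^1\rangle$ have absolute value at most $KR^2$. For $2\le k\le T$, (3.2) gives $t_k\ge\langle e^k,\zeta^k\rangle$. Summation by parts, (3.3) and (3.2) give

$$\sum_{k>T}t_k=-\langle C\nabla u^{T+1},\zeta^T\rangle=\sum_ic_i(1-r_i)\langle e_i^T,\zeta_i^T\rangle\ge0.$$

Therefore

$$\sum_kt_k\ge\sum_{k=1}^T\langle e^k,\zeta^k\rangle-KR^2. \tag{3.4}$$

On the other hand, $\nabla\tilde\zeta^k=-Lu^k-U\nabla^2u^k$, and so

$$-2t_k=\|\tilde\ell^k\|^2-\|\tilde\ell^{k-1}\|^2+\langle u^k,Lu^k\rangle+2\langle u^k,U\nabla u^k\rangle+2\langle\nabla u^k,C(Lu^k+U\nabla^2u^k)\rangle .$$

Let $\hat u(\omega)=\sum_ku^k\exp(-\mathrm ik\omega)$. Under this transform, $\nabla$ becomes multiplication by $s$. Parseval's identity and (2.4) yield

$$\begin{aligned}
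-2\sum_kt_k&=\|\tilde\ell^\infty\|^2-\|\tilde\ell^{-1}\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\hat u^*H\hat u\,d\omega\\
&\ge\|\tilde\ell^\infty\|^2-KR^2+\varepsilon\sum_k\|\nabla u^k\|^2 .
\end{aligned}$$

Combining this with (3.4), we obtain

$$\|\tilde\ell^\infty\|^2+\varepsilon\sum_k\|\nabla u^k\|^2+2\sum_{k=1}^T\langle e^k,\zeta^k\rangle\le KR^2 .$$

All terms on the left are nonnegative. Since $\nabla u_i^{T+1}=-(1-r_i)e_i^T$, it follows that $\|e^T\|\le KR$. Finally,

$$\ell^T=\tilde\ell^\infty+\sum_i\frac{r_i}{1-r_i}A_ie_i^T,$$

so $\|\ell^T\|\le KR$ as well. $\square$

**Theorem 3.1** *If (2.4) holds, the schedule is convergent. The averages $\bar x^T=T^{-1}\sum_{k=1}^Tx^k$ satisfy*

$$\|A\bar x^T-b\|_P\le\frac{KR}{T},\qquad |f(\bar x^T)-f(x^*)|\le\frac{KR\,(R+\|\lambda^*\|_{P^{-1}})}{T}. \tag{3.5}$$

*Proof* We use normalized coordinates. By Lemma 3.1, the iterates are bounded and $\nabla x^k\to0$. Thus, for fixed $N$ and $k\to\infty$,

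$$\ell^k-\ell^{k+N}=NAe^k+o(1).$$

Hence $\limsup\|Ae^k\|\le KR/N$ for every $N$, and so $Ax^k\to b$. By (2.3) and the closedness of the graph of $\partial f$, every cluster point is a KKT point.

Now apply Lemma 3.1 with such a cluster point as the reference point, restarting the method at an iterate close to it. All later iterates remain within a fixed multiple of that distance. Hence the whole sequence converges.

The first bound in (3.5) follows from $A\bar x^T-b=(\ell^0-\ell^T)/T$. For the second, the subgradient inequalities give

$$0\le f(x^k)-f(x^*)-\langle\lambda^*,Ax^k-b\rangle\le\langle e^k,\zeta^k\rangle .$$

The middle expression is a nonnegative convex function of $x^k$. By (3.1), its value at $\bar x^T$ lies in $[0,KR^2/T]$. Combining this with the first bound completes the proof. $\square$

**Lemma 3.2** *We have $H_{ii}=d_iL_{ii}$. For $i\neq j$ we have $H_{ij}=h_{ij}L_{ij}$, where $h_{ji}=\bar h_{ij}$ and, with $\tau=c_j-c_i$,*

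$$h_{ij}=\begin{cases}d_i(1-s)+\tau s,&\nu(i)<\nu(j),\\ d_i(1-\sigma)+\tau(s-\sigma\bar s),&\nu(i)=\nu(j).\end{cases} \tag{3.6}$$

*In the first case, $\kappa_{ij}:=|h_{ij}|/\sqrt{d_id_j}$ satisfies*

$$1-\kappa_{ij}^2=\frac{\tau\sigma(2d_i-\tau)}{d_id_j}. \tag{3.7}$$

*In the second case, $\kappa_{ij}=|1-\sigma|$ if $c_i=c_j$.*

*Proof* We have $Z_{ij}=\bar sc_iL_{ij}+sd_iU_{ij}$. The formulas for $H_{ii}$ and $h_{ij}$ follow from $s+\bar s=\sigma$. In the first case, $|1-s|=1$ and $\operatorname{Re}((1-s)\bar s)=-\sigma/2$, so

$$|h_{ij}|^2=d_i^2-d_i\tau\sigma+\tau^2\sigma.$$

Since $d_j=d_i+\tau\sigma$, this gives (3.7). $\square$

**Lemma 3.3** *Let $\gamma\le1$ and $0<\varepsilon\le1/4$. Condition (2.4) holds if, for all $i$ and $\omega$,*

$$\sum_{j\ne i}(1-\kappa_{ij})w_{ij}\ge\varepsilon\sigma\sum_{j\ne i}w_{ij}. \tag{3.8}$$

*Proof* Work in normalized coordinates. For a complex block vector $v$, put $y_i=\sqrt{d_i}\,\|v_i\|/\phi_i$. By Lemma 3.2 and the symmetry of $\kappa_{ij}w_{ij}$,

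$$v^*Hv\ge\sum_i\phi_i^2y_i^2-\sum_{i\ne j}\kappa_{ij}w_{ij}y_iy_j\ge\sum_iy_i^2\Big(\phi_i^2-\sum_{j\ne i}\kappa_{ij}w_{ij}\Big).$$

By (3.8) and (2.1), the last bracket is at least $\varepsilon\sigma\phi_i^2$. Since $d_i\ge1$, we obtain $v^*Hv\ge\varepsilon\sigma\|v\|^2$. $\square$

For four stages, we let $c_i$ depend only on the stage:

$$c_i=0,\ \tfrac14,\ \tfrac12,\ \tfrac54\qquad\text{for}\qquad \nu(i)=1,\ 2,\ 3,\ 4. \tag{3.9}$$

Then $\kappa_{ij}$ depends only on the stages $p,q$ of the two blocks, and we denote it by $\kappa_{pq}$.

**Lemma 3.4** *With the choice (3.9):*

(a) *$1-\kappa_{pq}\ge\sigma/100$ for $p\ne q$ and $0\le\sigma\le4$;*

(b) *$\sum_{q\ne p}(1-\kappa_{pq})\ge\sigma-2+0.004$ for every $p$ and $2\le\sigma\le4$.*

*Proof* (a) In (3.7) we have $\tau\in[1/4,5/4]$, so $\tau(2d_i-\tau)\ge7/16$. Also $d_id_j\le18$. Hence

$$1-\kappa_{pq}\ge\tfrac12(1-\kappa_{pq}^2)\ge\frac{7\sigma}{576}\ge\frac{\sigma}{100}.$$

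(b) Formula (3.7) gives

$$\begin{aligned}
\kappa_{12}^2&=\frac{16-3\sigma}{4(4+\sigma)},&\kappa_{34}^2&=\frac{16+13\sigma-2\sigma^2}{2(2+\sigma)(4+5\sigma)},\\
\kappa_{23}^2&=\frac{16+5\sigma}{2(2+\sigma)(4+\sigma)},&\kappa_{14}^2&=\frac{16+5\sigma}{4(4+5\sigma)},\\
\kappa_{13}^2&=\frac{4-\sigma}{2(2+\sigma)},&\kappa_{24}^2&=\frac{(4-\sigma)(4+3\sigma)}{(4+\sigma)(4+5\sigma)}.
\end{aligned}$$

In the three rows, the left entry minus the right entry equals

$$\frac{\sigma(4-\sigma)}{4(2+\sigma)(4+\sigma)(4+5\sigma)}$$

times $16+11\sigma$, $16+5\sigma$ and $2(4-\sigma)$, respectively. So each left entry is at least the right one. Every stage $p$ occurs in exactly one entry of each row. With $t=4-\sigma\in[0,2]$, it therefore suffices to prove

$$\Sigma:=\kappa_{12}+\kappa_{23}+\kappa_{13}\le0.996+t. \tag{3.10}$$

In terms of $t$,

$$\kappa_{12}^2=\frac18\Big(1+\frac{7t}{8-t}\Big),\qquad \kappa_{13}^2=\frac{t}{2(6-t)},$$

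$$\kappa_{23}^2=\frac{36-5t}{2(8-t)(6-t)}\le\frac38\Big(1+\frac{t}{6-t}\Big).$$

The three right-hand sides increase with $t$.

For $0\le t\le1/2$, use $\sqrt{1+a}\le1+a/2$ and $\sqrt{t/11}\le0.03+0.76t$. The latter holds by the arithmetic–geometric mean inequality, because $4(0.03)(0.76)>1/11$. We get

$$\Sigma\le\sqrt{\tfrac18}\Big(1+\frac{7t}{15}\Big)+\sqrt{\tfrac38}\Big(1+\frac t{11}\Big)+\sqrt{\frac t{11}}\le0.996+0.981t .$$

For $1/2\le t\le1$, evaluation at $t=1$ gives $\Sigma\le\tfrac12+\sqrt{0.45}+\sqrt{0.1}<1.49$. For $1\le t\le2$, evaluation at $t=2$ gives $\Sigma\le\sqrt{5/12}+\tfrac34+\tfrac12<1.9$. In each range (3.10) follows. $\square$

**Theorem 3.2** (Four-stage theorem) *Suppose that every $A_i$ has full column rank and that $\gamma\le1$.*

(a) *Every balanced four-stage schedule is convergent, and (3.5) holds with an absolute constant $K$. In particular, consensus constraints on any connected graph, with any positive edge penalties, admit a convergent schedule with at most four stages.*

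(b) *Every schedule in which $\Gamma_{ij}=0$ for blocks in the same stage is convergent. This includes the fully sequential method in any order.*

*Proof* (a) Use (3.9). Fix a block $i$ in stage $p$, and put

$$W_q=\sum_{j:\,\nu(j)=q}w_{ij},\qquad W=\sum_qW_q,\qquad X=\sum_{q\ne p}(1-\kappa_{pq})W_q .$$

By (2.2), $W_p\le W_q$ for every $q$, so $W_p\le W/4$. Lemma 3.4(a) then gives $X\ge3\sigma W/400$. The left side of (3.8) equals

$$X+(1-|1-\sigma|)W_p.$$

If $\sigma\le2$, this is at least $X$. If $\sigma\ge2$, then (2.2) and Lemma 3.4 give

$$X\ge(\sigma-2+0.004)W_p\ge1.002\,(\sigma-2)W_p,$$

so the left side of (3.8) is at least $X/501$. In both cases (3.8) holds with $\varepsilon=10^{-5}$.

Lemma 3.3 and Theorem 3.1 now apply. The bounds on $\varepsilon$, $c_i$, $\gamma$ and $Q$ are absolute, hence so is $K$. The statement about graphs follows from Remarks 2.2 and 2.3.

(b) Take $c_i=\nu(i)/Q$. If $w_{ij}>0$ and $\nu(i)<\nu(j)$, then $1/Q\le\tau<1$ and $d_i,d_j\le5$. By (3.7), $1-\kappa_{ij}\ge\sigma/(50Q)$. Hence (3.8) holds. $\square$

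Part (b) extends the sequential results of [11–13] from consensus constraints to the class $\gamma\le1$. Apart from the objective bound in (3.5), both parts remain valid when the $\partial f_i$ are replaced by maximal monotone operators, with the same proofs.

## 4 Examples and sharpness

We begin with an obstruction that involves only one stage. The constant $4/3$ in it is familiar from the proximal augmented Lagrangian method of He, Ma and Yuan [7].

**Lemma 4.1** *If the principal submatrix of $4L_D-3L$ on some stage is not positive definite, the schedule is not convergent. This happens, in particular, if two blocks in one stage have $\Gamma_{ij}\ge1/3$.*

*Proof* Use normalized coordinates and call the stage $S$. Then $L_{SS}$ has an eigenvalue $\Lambda\ge4/3$. Let $v$ be a corresponding eigenvector, extended by zero. Take $b=0$ and

$$f_i(x_i)=\tfrac12\big(\tfrac32\Lambda-2\big)\|x_i\|^2\qquad(i\in S).$$

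For $i\notin S$, let $f_i$ be the indicator function of $\{0\}$. The origin is a KKT point.

Put $x^k=(-1)^kv$ and $\lambda^k=-\tfrac12Ax^k$. Then $\nabla\lambda^k=-Ax^k$ and $g^k=-(\tfrac12L+2U)x^k$. Since $U_{SS}=I-L_{SS}$, we have $g_S^k=(\tfrac32\Lambda-2)x_S^k$. Thus (2.3) holds, and the method has a nonconstant orbit of period two.

The last assertion follows from $\lambda_{\max}(L_{SS})\ge1+\Gamma_{ij}$. $\square$

**Example 4.1** (Four stages are needed) Take (1.2) on the complete graph with four vertices and equal penalties. Then $\Gamma_{ij}=1/3$ for all $i\ne j$, and $\gamma=1$. A schedule with at most three stages puts two blocks together. By Lemma 4.1, it is not convergent.

**Example 4.2** (The bound $\gamma\le1$ cannot be increased) Identify $R^2$ with the complex numbers, and take three blocks, each a single complex variable. Let $J$ be the $3\times3$ cyclic shift. For $0<\theta<\pi/3$ and $1/2<t<t_0:=1/(2\cos\theta)$, put

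$$L=I-t\big(\exp(\mathrm i\theta)J+\exp(-\mathrm i\theta)J^T\big).$$

Its eigenvalues are $1-2t\cos(\theta+2\pi j/3)$ for $j=0,1,2$. So $L$ is positive definite, and $\det L\to0$ as $t\uparrow t_0$. Take $A=L^{1/2}$ and $P=I$. Then $\Gamma_{ij}=t$ and $\gamma=2t<1/\cos\theta$, which is as close to one as we wish.

Since $t>1/3$, Lemma 4.1 excludes every schedule that puts two blocks together. Consider a fully sequential schedule, with $f=0$ and $b=0$. For a complex number $s$, expanding the determinant gives $\det(L+s^2U)=F_t(1-s^2)$, where

$$F_t(y)=1-3t^2y-t^3(\xi y^2+\bar\xi y),\qquad \xi=\exp(\pm3\mathrm i\theta).$$

The sign depends on the order of the blocks. We have $F_t(1)=\det L>0$, while $F_{t_0}'(1)$ has imaginary part $\mp t_0^3\sin3\theta\ne0$. By the implicit function theorem, as $t\uparrow t_0$ there is a root with

$$s^2=\frac{\det L}{F'_{t_0}(1)}\,(1+o(1)).$$

Thus $s\to0$, and the argument of $s^2$ stays away from $\pi$. Choose the square root with positive real part. Then $\operatorname{Re}s/|s|$ is bounded below by a positive constant, so $|1-s|<1$ for $t$ close to $t_0$.

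Let $v\ne0$ satisfy $(L+s^2U)v=0$, and put

$$x^k=(1-s)^{-k}v,\qquad \lambda^k=-Ax^k/s.$$

Then $\nabla x^k=sx^k$, $\nabla\lambda^k=-Ax^k$ and $g^k=0$. So (2.3) holds, and the iterates grow exponentially. One value of $t$ works for all six orders. Hence no schedule is convergent for this matrix.

**Example 4.3** (The smoothing Tikhonov problem) Consider the constraints of (1.3), with stages $\{x,y\}$ and $\{z\}$. This schedule is convergent if and only if $\rho>8\beta$.

Suppose $\rho>8\beta$, and take $(c_x,c_y,c_z)=(0,0,1/2)$. Lemma 3.2 gives

$$h_{xy}=1-\sigma,\qquad |h_{yz}|^2=1-\sigma/4,\qquad d_z=1+\sigma/2.$$

For small $\varepsilon>0$, the $x$- and $z$-pivots of $H-\varepsilon\sigma I$ are positive. Eliminating them leaves the scalar Schur complement

$$\sigma\Big(\beta(2-\sigma)+\frac{3\rho}{4+2\sigma}-O(\varepsilon)\Big)\ge\sigma\Big(\frac\rho4-2\beta-O(\varepsilon)\Big)\ge0,$$

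uniformly on $[0,4]$. Thus (2.4) holds, and Theorem 3.1 applies.

If $\rho\le8\beta$, failure occurs within the model (1.3), for any $\delta\ge0$ and $\eta>0$. Take $\hat b=0$ and

$$B^TB=\frac{\beta(8\beta-\rho)}{2(\beta+\rho)}\,I.$$

Let $v\ne0$ be a vector with equal entries and $\rho\|v\|_\infty\le2\eta$, so that $\Delta v=0$. With multipliers $\lambda$ and $\mu$ for the two constraints, direct substitution shows that

$$y^k=(-1)^kv,\quad x^k=-\frac{\beta+\rho}{3\beta}\,y^k,\quad z^k=0,\quad \lambda^k=-\frac\beta2(x^k-y^k),\quad \mu^k=-\frac\rho2y^k$$

is an orbit of the method.

Example 4.3 shows that a suitable choice of penalties can make a given schedule convergent. We now determine when this is possible on a general graph. Recall from [18] that $G$ has *vector chromatic number at most four* if there are unit vectors $u_i$ with $\langle u_i,u_j\rangle\le-1/3$ on every edge.

**Theorem 4.1** *Consider (1.2) on a connected graph $G$ with at least two vertices.*

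(a) *Every schedule with at least two nonempty stages is convergent for some positive edge penalties.*

(b) *The fully parallel schedule is convergent for some positive edge penalties if and only if the vector chromatic number of $G$ exceeds four.*

*Proof* (a) Since $G$ is connected, some edge $i_0j_0$ has $\nu(i_0)<\nu(j_0)$. Set $c_{j_0}=1/2$ and all other $c_i=0$. By Lemma 3.2,

$$v^*Hv=\sum_{ij}\beta_{ij}\Psi_{ij}(v),\qquad \Psi_{ij}(v)=d_i\|v_i\|^2+d_j\|v_j\|^2-2\operatorname{Re}(h_{ij}v_i^*v_j),$$

where the sum is over the edges. The forms $\Psi_{ij}$ do not depend on the penalties. By (3.7), $1-\kappa_{i_0j_0}^2\ge\sigma/4$, and hence

$$\Psi_{i_0j_0}(v)\ge\frac\sigma8\big(\|v_{i_0}\|^2+\|v_{j_0}\|^2\big). \tag{4.1}$$

Each $h_{ij}$ is a trigonometric polynomial with real coefficients and equals one at $\omega=0$. So $|h_{ij}|^2$ is a polynomial in $\sigma$ with constant term one. Choose $M_0\ge0$ with $|h_{ij}|^2\le1+M_0\sigma$ for all edges and all $\sigma\in[0,4]$. With $M=2M_0+1/4$,

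$$(d_i+M\sigma)(d_j-\sigma/8)\ge1+M_0\sigma\ge|h_{ij}|^2.$$

Therefore, for either labelling of the ends of any edge,

$$\Psi_{ij}(v)\ge\frac\sigma8\|v_j\|^2-M\sigma\|v_i\|^2. \tag{4.2}$$

Order the edges, starting with $i_0j_0$, so that each later edge meets an earlier one. Give the first edge penalty one. Suppose that the weighted sum over the edges treated so far is at least $\varepsilon\sigma\sum\|v_i\|^2$, where $i$ runs over their ends. By (4.1), this holds initially with $\varepsilon=1/8$.

Give the next edge the penalty $\varepsilon/(2M)$, and apply (4.2) with $i$ an end that is already covered. The property persists, with $\varepsilon$ replaced by $\min\{\varepsilon/2,\varepsilon/(16M)\}$. After the last edge we have (2.4) for some positive constant, and Theorem 3.1 applies.

(b) For one stage and $C=0$,

$$H=\Big(1-\frac\sigma4\Big)L+\frac\sigma4(4L_D-3L).$$

By Theorem 3.1 and Lemma 4.1, the schedule is convergent if and only if $4L_D-3L\succ0$ (compare [7]). For (1.2), this condition reads $\sum_{ij}\beta_{ij}Y_{ij}\succ0$. Here $Y_{ij}$ is the $m\times m$ matrix with entries $1$ at $(i,i)$ and $(j,j)$, entries $3$ at $(i,j)$ and $(j,i)$, and zeros elsewhere.

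By separation of convex cones, no positive penalties satisfy this condition if and only if some nonzero $X\succeq0$ has $\operatorname{tr}(XY_{ij})\le0$ on every edge. Writing $X$ as a Gram matrix, this means that there are vectors $u_i$, not all zero, with

$$\|u_i\|^2+\|u_j\|^2+6\langle u_i,u_j\rangle\le0\qquad\text{on every edge}. \tag{4.3}$$

If one of these vectors vanishes, so do its neighbours. By connectedness, none vanishes. Then (4.3) implies $\langle u_i,u_j\rangle\le-\tfrac13\|u_i\|\|u_j\|$, and normalizing shows that the vector chromatic number is at most four. Conversely, unit vectors with inner products at most $-1/3$ on the edges satisfy (4.3). $\square$

The duality in part (b) is a form of the known relation between weighted Hoffman bounds and vector colourings [19]. Assigning the vertices of a regular tetrahedron to the colours shows that no edge penalties make the parallel method convergent on a four-colourable graph. Suitable penalties do exist whenever $G$ contains five mutually adjacent vertices, because five unit vectors cannot have all inner products at most $-1/3$.

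## 5 Conclusions

For constraint blocks of full column rank with $\gamma\le1$, four stages are enough for the augmented Lagrangian splitting method to converge without correction or proximal terms. Four is the smallest number that works throughout this class. The value $\gamma=1$ is also the largest bound under which any schedule can be guaranteed to converge. So whenever a bound on $\gamma$ guarantees convergence of the fully sequential method, it already guarantees convergence with four stages. For consensus constraints with adjustable penalties, two stages always suffice, and the vector chromatic number decides whether one does.

The condition $\gamma\le1$ is sharp as a threshold, but we do not claim that it is necessary for an individual matrix. The constant in (3.5) is large, and the penalties constructed in Theorem 4.1(a) can differ by factors exponential in the number of edges. We report no numerical experiments and make no claim about practical running time.
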